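# A short convergence proof for simultaneous perturbation stochastic approximation of Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the convergence theorem of Bartkutė and Sakalauskas for simultaneous perturbation stochastic approximation (SPSA). The objective function is Lipschitz and bounded below, its generalized gradients stay away from zero at infinity in a locally uniform sense, and its stationary values contain no interval. Under the original conditions on the step and smoothing parameters, the iterates are almost surely bounded and approach the set of stationary points. The proof applies one supermartingale inequality to a family of perturbed objective functions. It uses no exit times, level crossings or limiting dynamics, and it needs only a second moment of the stochastic gradient instead of a fourth. An example shows that, under the original hypotheses, convergence to the stationary set cannot be improved to convergence to a point.

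*Keywords:* Simultaneous perturbation; Stochastic approximation; Lipschitz function; Supermartingale; Stationary values

## 1. Introduction

Stochastic approximation can minimize a function from its values alone (Kiefer and Wolfowitz, 1952), and SPSA needs only two values per iteration (Spall, 1992). For a nonsmooth function, the usual approach is to follow stochastic gradients of a smoothed function while the smoothing parameter tends to zero (Mikhalevich et al., 1987; Ermoliev et al., 1995). Bartkutė and Sakalauskas (2007) built such a method from an arbitrary Lipschitz perturbation density. Their main theorem (Theorem 1 of that paper) establishes its almost sure (a.s.) convergence to the stationary set under the conditions recalled below.

Their proof follows the scheme of Nurminski (1979) and Mikhalevich et al. (1987); see also Nurminski and Shamray (2019). It extracts a subsequence approaching the stationary set, estimates the descent up to the exit from a ball around a nonstationary point, and rules out repeated crossings of a nonstationary level. Escape to infinity is then treated as a separate case.

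Other approaches involve comparable work or give less. Bertsekas and Tsitsiklis (2000) analyse pieces of the trajectory for a fixed function with Lipschitz gradient. The differential inclusion method (Benaïm et al., 2005; Davis et al., 2020) requires an approximation theorem and a descent property for continuous trajectories, followed by a non-escape argument. Paul and Bhatnagar (2025) apply it to a projected method with Gaussian smoothing. Miasojedow and Zakrzewski (2026) allow measurable objectives and, under boundedness assumptions, obtain stationarity on average and along a subsequence.

The proof given here has two steps. Let $F^*$ be the set of stationary values of the objective function $f$. Let $h$ be the distance to a neighbourhood of the stationary set. First, a supermartingale inequality shows that $f+\eta h$, evaluated along the iterates, approaches $F^*$ for every small $\eta\ge0$. Second, we vary $\eta$. A limit point $z$ with $h(z)>0$ would place a whole interval of values $f(z)+\eta h(z)$ in $F^*$, which is excluded. Boundedness of the iterates follows as well, because $h$ tends to infinity.

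Several ingredients are known. The supermartingale is of the type introduced by Robbins and Siegmund (1971). Composing a Lyapunov function with a scalar cut-off is an established way to prove stability (Benveniste et al., 1990; Bottou, 1998). It is also familiar that a strict Lyapunov function tolerates small changes away from the stationary set. Lemmas 1 and 2 are standard facts about smoothing (Mikhalevich et al., 1987; Ermoliev et al., 1995; Bartkutė and Sakalauskas, 2007), which we prove for completeness. The contribution is the combination of a cut-off near $F^*$ with the variation of $\eta$, which we have not found in the literature. The separate rate estimate of Bartkutė and Sakalauskas is not considered.

Section 2 contains the assumptions and the facts about smoothing. Section 3 states the convergence theorem, and Section 4 shows that the iterates need not have a limit. Section 5 concludes. All proofs are in Appendix A.

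## 2. Assumptions and definitions

Consider the problem of minimizing a Lipschitz function $f:\mathbb R^n\to\mathbb R$. Write $\partial f$ for its Clarke generalized gradient, and put

$$X^*=\{x\mid 0\in\partial f(x)\},\qquad F^*=f(X^*).$$

Bartkutė and Sakalauskas assume the following:

(A) $f$ has Lipschitz constant $K$;

(B) $f$ is bounded below;

(C) $\liminf_{\|x\|\to\infty}\operatorname{dist}(0,\partial f(x))>0$;

(D) for each $\varepsilon>0$ there is $\delta>0$, independent of $x$, such that $\operatorname{dist}(\nabla f(y),\partial f(x))\le\varepsilon/2$ whenever $\|y-x\|\le2\delta$ and $\nabla f(y)$ exists;

(E) $F^*$ has empty interior.

We use only one consequence of (C) and (D). In the spirit of Goldstein (1977), let $G_\delta(x)$ be the closed convex hull of the gradients $\nabla f(y)$ that exist at points with $\|y-x\|\le\delta$. The consequence is:

(C′) $\liminf_{\|x\|\to\infty}\operatorname{dist}(0,G_\delta(x))>0$ for some $\delta>0$.

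Indeed, apply (D) with $\varepsilon$ equal to the lower limit in (C). Since $\partial f(x)$ is closed and convex, $G_\delta(x)$ lies within distance $\varepsilon/2$ of it. Hence the lower limit in (C′) is at least $\varepsilon/2$.

The map $\partial f$ is upper semicontinuous with compact convex values. The set $\partial f(x)$ contains $\nabla f(x)$ when this exists, and it is the convex hull of the limits of gradients at points tending to $x$ (Clarke, 1983, Chapter 2). Therefore

$$\partial f(x)=\bigcap_{\delta>0}G_\delta(x).\tag{1}$$

Under (A) and (C′), the set $X^*$ is thus closed and bounded, so $X^*$ and $F^*$ are compact.

**Remark 1.** Condition (C′) is strictly weaker than (C) and (D) together. The test functions $\sum_i a_i|x_i|+\mathrm{const}$, $a_i>0$, of Bartkutė and Sakalauskas violate (D) near their kinks. They satisfy (C′): if $\|x\|>\delta\sqrt n$, then $|x_i|>\delta$ for some $i$, and every element of $G_\delta(x)$ has $i$th coordinate $a_i\operatorname{sgn}x_i$.

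Let $p$ be a Lipschitz probability density on $\mathbb R^n$, and let $\psi$ be a probability density with $\{\psi>0\}=\{p>0\}$. Let $\xi$ have density $p$ and $\zeta$ have density $\psi$. Throughout, we assume

$$C=E\|\xi\|<\infty,\qquad L=\int\|\nabla p(u)\|\,du<\infty,\qquad A=\int_{\{p>0\}}\frac{\|u\|^2\|\nabla p(u)\|^2}{\psi(u)}\,du<\infty.\tag{2}$$

The original theorem assumes

$$E\|\xi\|^2<\infty,\qquad L<\infty,\qquad \int_{\{p>0\}}\frac{\|u\|^4\|\nabla p(u)\|^4}{\psi(u)^3}\,du<\infty,\tag{3}$$

which implies (2) by the Cauchy–Schwarz inequality.

For a Lipschitz function $w$ and $\sigma\ge0$, define the smoothed function $w_\sigma(x)=Ew(x+\sigma\xi)$. For $\sigma>0$, the stochastic gradient is

$$g(x,\sigma,\zeta)=-\frac{f(x+\sigma\zeta)-f(x)}{\sigma}\cdot\frac{\nabla p(\zeta)}{\psi(\zeta)}.\tag{4}$$

**Example 1.** If $p=\psi$ is the standard Gaussian density, then $g=(f(x+\sigma\zeta)-f(x))\,\zeta/\sigma$. This agrees with Example 1 of Bartkutė and Sakalauskas. The minus sign in (4), which their examples use, is omitted in their printed formula (6).

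**Lemma 1.** *Assume (A) and (2), and let $w$ have Lipschitz constant $K_w$.*

(i) *For $\sigma,\tau\ge0$, we have $|w_\sigma(x)-w_\tau(y)|\le K_w(\|x-y\|+C|\sigma-\tau|)$.*

(ii) *For $\sigma>0$, the function $w_\sigma$ is differentiable, $\nabla w_\sigma(x)=E\nabla w(x+\sigma\xi)$, and $\nabla w_\sigma$ has Lipschitz constant $K_wL/\sigma$.*

(iii) *For $\sigma>0$, we have $Eg(x,\sigma,\zeta)=\nabla f_\sigma(x)$ and $E\|g(x,\sigma,\zeta)\|^2\le K^2A$.*

The next lemma says that slight smoothing creates no small gradients away from $X^*$.

**Lemma 2.** *Assume (A), (B), (C′) and (2). For every closed set $S$ disjoint from $X^*$, there is $c>0$ such that $\|\nabla f_\sigma(x)\|\ge c$ for all $x\in S$ and $0<\sigma\le c$. Moreover, $X^*$ is nonempty.*

Both lemmas are proved in Appendix A.

## 3. Convergence of the method

Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. From a given point $x^1$, the method generates

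$$x^{k+1}=x^k-\rho_kg^k,\qquad g^k=g(x^k,\sigma_k,\zeta_k),\qquad k=1,2,\dots\tag{5}$$

**Theorem 1.** *Assume (A), (B), (C′), (E) and (2). Let the positive numbers $\rho_k,\sigma_k$ satisfy*

$$\sum_k\rho_k=\infty,\qquad\sum_k\rho_k^2<\infty,\qquad\sigma_k\to0,\qquad\frac{|\sigma_k-\sigma_{k-1}|}{\rho_k}\to0,\qquad\frac{\rho_k}{\sigma_k}\to0.\tag{6}$$

*Then, a.s., the sequence $\{x^k\}$ is bounded and all its limit points lie in $X^*$. Equivalently, $\operatorname{dist}(x^k,X^*)\to0$ a.s. In particular, this holds under the original hypotheses (A)–(E), (3) and (6).*

Bartkutė and Sakalauskas write the conclusion as $\lim_k x^k\in X^*$ and describe it as convergence to the set $X^*$. Their proof excludes subsequences tending to infinity or to a point outside $X^*$, which is exactly the assertion above. Section 4 shows that the formula cannot be read as asserting that a limit exists.

**Corollary.** *Under the assumptions of Theorem 1, $f(x^k)$ converges a.s. to a point of $F^*$. If $X^*$ is also totally disconnected, for instance finite, then $x^k$ converges a.s. to a point of $X^*$.*

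The proofs are in Appendix A. The only limit theorem of probability used for Theorem 1 is that a nonnegative supermartingale converges a.s. to a finite limit. Condition (6) holds, for example, for $\rho_k=a/k$ and $\sigma_k=b/k^\beta$ with $a,b>0$ and $0<\beta<1$.

## 4. Study of convergence to a point

The following result shows that the conclusion of Theorem 1 has the right form. It plays no part in the proof of that theorem.

**Proposition 1.** *For $n=1$, there exist a convex continuously differentiable function $f$, a Lipschitz density $p$, a bounded density $\psi$ and sequences $\rho_k,\sigma_k$ that satisfy (A)–(E), (3) and (6), and for which the sequence (5) a.s. has no limit, whatever the initial point.*

The construction is given in Appendix A. The function is flat on $[-1,1]$, and the tails of $p$ push the iterates alternately to the left and to the right as $\sigma_k$ decreases.

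## 5. Conclusions

Under (A), (B), (C′), (E), (2) and (6), convergence of SPSA to the stationary set follows from one supermartingale inequality. The same inequality yields boundedness of the iterates, and (E) is needed only in the last line of the proof. The original fourth moment condition is unnecessary, and (D) matters only at infinity. The theorem therefore also covers the piecewise linear test functions on which the method was first tried.

## Appendix A

**Proof of Lemma 1.** Part (i) follows by taking expectations in the Lipschitz inequality.

By Rademacher's theorem, $w$ is a.s. differentiable at $x+\sigma\xi$. Dominated convergence then gives differentiability of $w_\sigma$ and the formula in (ii). A change of variable gives

$$\|\nabla w_\sigma(x+\sigma v)-\nabla w_\sigma(x)\|=\Big\|\int\nabla w(x+\sigma u)\,\big(p(u-v)-p(u)\big)\,du\Big\|\le K_wL\|v\|,$$

since $\int|p(u-v)-p(u)|\,du\le L\|v\|$. This proves (ii).

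For (iii), note that $\nabla p=0$ almost everywhere on $\{p=0\}$, so $\int\|u\|\|\nabla p(u)\|\,du\le\sqrt A$. The locally Lipschitz function $u\mapsto(f(x+\sigma u)-f(x))p(u)$ is therefore integrable together with its gradient. Hence its gradient has integral zero:

$$\sigma\nabla f_\sigma(x)+\int\big(f(x+\sigma u)-f(x)\big)\nabla p(u)\,du=0.$$

This says that $Eg=\nabla f_\sigma(x)$. The second moment bound follows from $\|g\|\le K\|\zeta\|\|\nabla p(\zeta)\|/\psi(\zeta)$. □

**Proof of Lemma 2.** On the event $\sigma\|\xi\|>\delta$, replace $\nabla f(x+\sigma\xi)$ by a fixed element of $G_\delta(x)$. The resulting random vector lies a.s. in the compact convex set $G_\delta(x)$, so its mean does too. Thus

$$\operatorname{dist}(\nabla f_\sigma(x),G_\delta(x))\le2K\,P(\sigma\|\xi\|>\delta).$$

If no suitable $c$ exists, there are $y_j\in S$ and $\tau_j\to0$ with $\nabla f_{\tau_j}(y_j)\to0$. Then $\operatorname{dist}(0,G_\delta(y_j))\to0$ for every $\delta>0$. By (C′), the sequence $\{y_j\}$ is bounded, so we may assume $y_j\to z\in S$. Since $G_\delta(y_j)\subset G_{2\delta}(z)$ for large $j$, we get $0\in G_{2\delta}(z)$ for every $\delta>0$. By (1), $z\in X^*$, a contradiction.

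If $X^*$ were empty, we could take $S=\mathbb R^n$. By (B), the function $f_c(x)+\frac c2\|x\|$ attains its minimum. At a minimizer, $\|\nabla f_c\|\le c/2$, again a contradiction. □

The next lemma is the main step. It does not use (E). We write $t_+=\max(t,0)$.

**Lemma 3.** *Assume (A), (B), (C′), (2) and (6). Let $r>0$ and $h(x)=(\operatorname{dist}(x,X^*)-2r)_+$. There is $\eta_r>0$ such that, for each $\eta\in[0,\eta_r]$,*

$$\operatorname{dist}\big(f(x^k)+\eta h(x^k),\,F^*\big)\to0\quad\text{a.s.}$$

**Proof.** Let $2\eta_r$ be the constant of Lemma 2 for the set $\{x\mid\operatorname{dist}(x,X^*)\ge r\}$. Fix $\eta\in[0,\eta_r]$ and put $w=f+\eta h$. This function has Lipschitz constant $K_w=K+\eta$ and equals $f$ on $X^*$.

*Descent.* Let $0<\sigma\le2\eta_r$. If $\operatorname{dist}(x,X^*)\ge r$, then $\eta\|\nabla h_\sigma(x)\|\le\eta\le\frac12\|\nabla f_\sigma(x)\|$. Otherwise $h$ vanishes within distance $r$ of $x$, so $\|\nabla h_\sigma(x)\|\le P(\sigma\|\xi\|\ge r)$. In both cases,

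$$\nabla w_\sigma(x)^{\mathrm T}\nabla f_\sigma(x)\ge\tfrac12\|\nabla f_\sigma(x)\|^2-\eta K\,P(\sigma\|\xi\|\ge r).\tag{1A}$$

For $k\ge2$, set $V_k=w_{\sigma_{k-1}}(x^k)$ and $\Delta_k=V_{k+1}-V_k$. Let $E_k$ denote expectation given $\zeta_1,\dots,\zeta_{k-1}$. Passing through the intermediate value $w_{\sigma_k}(x^k)$, Lemma 1(i) and (ii) give

$$\Delta_k\le-\rho_k\nabla w_{\sigma_k}(x^k)^{\mathrm T}g^k+\frac{K_wL}{2\sigma_k}\rho_k^2\|g^k\|^2+K_wC|\sigma_k-\sigma_{k-1}|,$$

$$|\Delta_k|\le K_w\big(\rho_k\|g^k\|+C|\sigma_k-\sigma_{k-1}|\big).$$

Now apply Lemma 1(iii), (1A) and (6). For all large $k$,

$$E_k\Delta_k\le-\rho_k\Big(\tfrac12\|\nabla f_{\sigma_k}(x^k)\|^2-e_k\Big),\qquad E_k\Delta_k^2\le M\rho_k^2,\tag{2A}$$

where the constant $M$ and the sequence $e_k\to0$ are nonrandom.

*Cut-off.* Fix $\varepsilon>0$ and define

$$\chi(t)=(\operatorname{dist}(t,F^*)-\varepsilon)_+,\qquad\varphi(t)=\int_{\inf f}^t\chi(s)\,ds.$$

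Since $V_k\ge\inf f$, we have $\varphi(V_k)\ge0$. This variable is integrable, because $V_k$ is square integrable and $\varphi$ grows at most quadratically. As $\chi$ has Lipschitz constant 1,

$$\varphi(V_{k+1})\le\varphi(V_k)+\chi(V_k)\Delta_k+\tfrac12\Delta_k^2.$$

The set $S=\{x\mid\operatorname{dist}(w(x),F^*)\ge\varepsilon/2\}$ is closed and disjoint from $X^*$. Let $c$ be its constant from Lemma 2. Choose a nonrandom $k_0$ such that, for $k\ge k_0$, (2A) holds and

$$\sigma_k\le c,\qquad e_k\le c^2/4,\qquad |V_k-w(x^k)|\le K_wC\sigma_{k-1}\le\varepsilon/2.$$

If $k\ge k_0$ and $\chi(V_k)>0$, then $x^k\in S$, and (2A) gives $E_k\Delta_k\le-c^2\rho_k/4$. Hence, for all $k\ge k_0$,

$$E_k\varphi(V_{k+1})\le\varphi(V_k)-\frac{c^2}4\rho_k\chi(V_k)+\frac M2\rho_k^2.\tag{3A}$$

*Passage to the limit.* By (3A),

$$\varphi(V_k)+\frac{c^2}4\sum_{i=k_0}^{k-1}\rho_i\chi(V_i)+\frac M2\sum_{i\ge k}\rho_i^2,\qquad k\ge k_0,$$

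is a nonnegative supermartingale, so it has a finite limit a.s. Consequently, a.s., $\sum_k\rho_k\chi(V_k)<\infty$ and $\varphi(V_k)$ converges.

Since $|(\chi^2)'|\le2\chi=2\varphi'$ almost everywhere, we have

$$|\chi(s)^2-\chi(t)^2|\le2|\varphi(s)-\varphi(t)|.$$

Thus $\chi(V_k)$ converges too, and its limit is zero because $\sum_k\rho_k=\infty$. It follows that $\limsup_k\operatorname{dist}(V_k,F^*)\le\varepsilon$ a.s. Let $\varepsilon\to0$ along a sequence and recall that $V_k-w(x^k)\to0$. □

**Proof of Theorem 1.** Almost surely, the conclusion of Lemma 3 holds simultaneously for all rational $r>0$ and all rational $\eta\in[0,\eta_r]$. Fix such an outcome.

Take one such pair with $\eta>0$. The sequence $f(x^k)+\eta h(x^k)$ is bounded, because $F^*$ is bounded. Since $f$ is bounded below and $h(x)\to\infty$ as $\|x\|\to\infty$, the sequence $\{x^k\}$ is bounded.

Suppose it has a limit point $z\notin X^*$. Choose a rational $r>0$ with $2r<\operatorname{dist}(z,X^*)$, so that $h(z)>0$. Since $F^*$ is closed, Lemma 3 gives $f(z)+\eta h(z)\in F^*$ for every rational $\eta\in[0,\eta_r]$. Hence $F^*$ contains the interval $[f(z),\,f(z)+\eta_rh(z)]$, contrary to (E). □

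**Proof of the Corollary.** We have $E\sum_k\|x^{k+1}-x^k\|^2\le K^2A\sum_k\rho_k^2<\infty$, so $x^{k+1}-x^k\to0$ a.s. The limit points of a bounded sequence with vanishing increments form a connected set. By Theorem 1, this set lies in $X^*$, which gives the second assertion. Its image under $f$ is a connected subset of $F^*$, and so is a single point by (E). □

**Proof of Proposition 1.** Define $f$ by $f(0)=0$ and

$$f'(x)=\operatorname{sgn}(x)\min\{1,(|x|-1)_+\}.$$

Then $f$ is convex, $f'$ is Lipschitz, $X^*=[-1,1]$ and $F^*=\{0\}$. Conditions (A)–(E) hold.

For $j\ge1$, let $m_j=(-10)^j$. Let $a_j$ be proportional to $10^{-5j}$, with $\sum_ja_j=1$. Put

$$p(u)=\sum_ja_j(1-|u-m_j|)_+,\qquad\psi(u)=\sum_j\frac{a_j}2\,\mathbf 1_{\{|u-m_j|<1\}}.$$

The density $p$ is Lipschitz and $\psi$ is bounded. Condition (3) holds because $L=2$ and $\sum_ja_j(10^j+1)^4<\infty$.

Let $s_j=3\cdot10^{-j}$, $|x|\le1/2$ and $|u-m_i|<1$. If $i<j$, then $s_j|u|\le0.33$, so $f'(x+s_ju)=0$. If $i\ge j$, then $s_j|u|\ge2.7$, so $f'(x+s_ju)=(-1)^i$. Therefore

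$$f'_{s_j}(x)=\sum_{i\ge j}(-1)^ia_i=(-1)^jb_j,\qquad b_j=\frac{a_j}{1+10^{-5}}>0.$$

Since $f'_{s_j}$ is nondecreasing,

$$f'_{s_j}\ge b_j\ \text{ on }[-\tfrac12,\infty)\ \text{ for even }j,\qquad f'_{s_j}\le-b_j\ \text{ on }(-\infty,\tfrac12]\ \text{ for odd }j.\tag{4A}$$

Take $\rho_k=1/k$ and construct $\sigma_k$ in stages, starting from $\sigma_1=s_1$. Keep $\sigma_k=s_j$ on a finite block $B_j$ of consecutive indices, so long that $b_j\sum_{k\in B_j}\rho_k\ge1$ and $\max B_j\ge s_{j+1}^{-2}$. Then put

$$\sigma_k=\max\Big\{s_{j+1},\ \sigma_{k-1}-\frac1{k\log k}\Big\}$$

until $s_{j+1}$ is reached. This takes finitely many steps, because $\sum 1/(k\log k)$ diverges. After the block $B_1$ we have $\sigma_k\ge k^{-1/2}$ and $|\sigma_k-\sigma_{k-1}|/\rho_k\le1/\log k$. Hence (6) holds.

By Lemma 1(iii), the partial sums of $\sum_k\rho_k(g^k-f'_{\sigma_k}(x^k))$ form a martingale bounded in $L^2$, so this series converges a.s. By Theorem 1, $\{x^k\}$ is a.s. bounded. On almost every outcome for which $x^k$ has a limit, (5) therefore shows that $\sum_k\rho_kf'_{\sigma_k}(x^k)$ converges.

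On such an outcome, either $x^k\ge-1/2$ for all large $k$, or $x^k\le1/2$ for all large $k$. By (4A), the sum of the last series over $B_j$ then has absolute value at least 1 for infinitely many $j$. This contradicts its convergence. □

## References

Bartkutė, V., Sakalauskas, L., 2007. Simultaneous perturbation stochastic approximation of nonsmooth functions. European Journal of Operational Research 181, 1174–1188.

Benaïm, M., Hofbauer, J., Sorin, S., 2005. Stochastic approximations and differential inclusions. SIAM Journal on Control and Optimization 44 (1), 328–348.

Benveniste, A., Métivier, M., Priouret, P., 1990. Adaptive Algorithms and Stochastic Approximations. Springer, Berlin.

Bertsekas, D.P., Tsitsiklis, J.N., 2000. Gradient convergence in gradient methods with errors. SIAM Journal on Optimization 10 (3), 627–642.

Bottou, L., 1998. Online learning and stochastic approximations. In: Saad, D. (Ed.), On-line Learning in Neural Networks. Cambridge University Press, Cambridge.

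Clarke, F.H., 1983. Optimization and Nonsmooth Analysis. Wiley, New York.

Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J.D., 2020. Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics 20, 119–154.

Ermoliev, Yu.M., Norkin, V.I., Wets, R.J.-B., 1995. The minimization of semicontinuous functions: Mollifier subgradients. SIAM Journal on Control and Optimization 33 (1), 149–167.

Goldstein, A.A., 1977. Optimization of Lipschitz continuous functions. Mathematical Programming 13, 14–22.

Kiefer, J., Wolfowitz, J., 1952. Stochastic estimation of the maximum of a regression function. Annals of Mathematical Statistics 23 (3), 462–466.

Miasojedow, B., Zakrzewski, K., 2026. Stochastic mollified gradient descent: Zeroth-order optimization of Borel measurable objectives. arXiv:2612.07387.

Mikhalevich, V.S., Gupal, A.M., Norkin, V.I., 1987. Methods of Nonconvex Optimization. Nauka, Moscow (in Russian). English version: arXiv:2406.10406.

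Nurminski, E.A., 1979. Numerical Methods for Solving Deterministic and Stochastic Minimax Problems. Naukova Dumka, Kiev (in Russian).

Nurminski, E., Shamray, N., 2019. Discrete time Lyapunov-type convergence conditions for recurrent sequences in optimization and subgradient method for weakly convex functions. In: Mathematical Optimization Theory and Operations Research. Communications in Computer and Information Science, vol. 1090. Springer, pp. 294–303.

Paul, A.K., Bhatnagar, S., 2025. Zeroth-order non-smooth non-convex optimization via Gaussian smoothing. arXiv:2508.11073.

Robbins, H., Siegmund, D., 1971. A convergence theorem for non negative almost supermartingales and some applications. In: Rustagi, J.S. (Ed.), Optimizing Methods in Statistics. Academic Press, New York, pp. 233–257.

Spall, J.C., 1992. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. IEEE Transactions on Automatic Control 37, 332–341.
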